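# A short proof of the mean and variance bounds for the histogram self distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The histogram self distance is the $L_1$ distance between the histograms of two independent sets of $N$ and $M$ samples from one distribution. Cao and Petzold bounded its mean and variance for large $N$ and $M$ by means of the central limit theorem. This paper gives a short, self-contained proof of both bounds, with the same constants, for $K$ bins fixed in advance. No limit theorem is used: the tools are Taylor's formula, the Cauchy inequality and the Gaussian integral. The proof applies to every distribution as soon as $1/N+1/M\leqslant 1/(9K^3)$. An example shows that some condition relating the sample sizes to $K$ is necessary. When $N=M$, the bound on the mean is shown to hold without such a condition.

## 1. Introduction

A chemically reacting system with small molecular populations is usually studied by repeated simulation, with either an exact algorithm [1] or a faster approximation such as $\tau$-leaping [2]. An approximation can be judged by comparing its histogram with the exact one. However, two histograms differ even when the same method produces both. Cao and Petzold [3] called this difference the *self distance*. Their main result, Theorem 4.1 of [3], bounds its mean and variance independently of the distribution being sampled.

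The proof in [3] passes to a normal approximation in each bin, and then applies two lemmas, one on the absolute value of a normal variable and one on the moments of a sum. The approximation is treated as exact for large samples. To complete that argument, one must also show that the moments converge and that the remaining error can be absorbed. This is routine, and it gives the simplest earlier proof that we know. It rests on the central limit theorem, and it does not say how many samples are enough.

Here we replace the limit theorem, the convergence of moments and both lemmas by one elementary inequality, which we prove in full. It is obtained by Stein's method [4], with a test function for which the required integral is that of an exact derivative. The inequality locates the mean from both sides, and the variance bound then follows by subtraction. For fixed bins, the same calculation shows that $N,M\geqslant 18K^3$ suffices for every distribution.

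Section 2 fixes the notation and reviews related estimates. Section 3 proves the theorem and examines the condition on the sample sizes. Section 4 makes a comparison with published simulations, and Section 5 concludes. The inequality is proved in Appendix A.

## 2. Background

### 2.1. Histogram self distance

Let $x_1,\ldots,x_N$ and $y_1,\ldots,y_M$ be independent random variables with a common distribution. Their range is divided into $K$ bins $I_1,\ldots,I_K$, with probabilities $p_1,\ldots,p_K$. As in the proof in [3], the bins do not depend on the samples. Let $\chi(x,I)$ be $1$ if $x\in I$ and $0$ otherwise. The histogram self distance is

$$D=\sum_{i=1}^K|d_i|,\qquad d_i=\frac1N\sum_{j=1}^N\chi(x_j,I_i)-\frac1M\sum_{j=1}^M\chi(y_j,I_i). \tag{1}$$

Throughout the paper we write

$$\sigma^2=\frac1N+\frac1M .$$

### 2.2. Related estimates

Most earlier work compares one histogram with the true probabilities. In that setting the Cauchy inequality bounds the mean distance by $\sqrt{(K-1)/N}$ [5,6], which misses the factor $\sqrt{2/\pi}$. Kamath et al. [7] obtained this factor, with an additional term of order $N^{-3/4}$. Devroye [8] used the Efron–Stein inequality to bound the variance of the $L_1$ error of density estimates by a constant times $1/N$. His method removes the dependence of the variance on $K$, but gives no estimate of the mean.

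Estimates like our Lemma 3.2 are known. With twice the error term, the lemma follows from the $L_1$ Berry–Esseen theorem of Goldstein [9] and Tyurin [10]. For $p=1/2$, König, Schütt and Tomczak-Jaegermann [11] proved it with a better constant, and Yu [12] recently obtained a second order error by solving Stein's equation for $|x|$. None of these results is used below.

The first step of our proof of the lemma is the zero bias identity of Goldstein and Reinert [13] for a two-point variable. The second is in the spirit of Tikhomirov [14], who derived from Stein's idea a differential equation for the characteristic function. We use the Laplace transform of the absolute value in its place, so that the mean absolute value comes out directly. The reduction to single bins is taken from [3].

## 3. Self distance

The following is Theorem 4.1 of [3], with "sufficiently large" made explicit.

**Theorem 3.1.** *Let the $K$ bins be fixed, and suppose that $\frac1N+\frac1M\leqslant\frac1{9K^3}$, which holds in particular when $N,M\geqslant18K^3$. Then, for every distribution of the samples,*

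$$E(D)\leqslant\sqrt{\frac{2K}{\pi}\left(\frac1N+\frac1M\right)},\qquad \mathrm{Var}(D)\leqslant\frac{(\pi-2)K}{\pi}\left(\frac1N+\frac1M\right). \tag{2}$$

**Proof.** We use one lemma, proved in Appendix A.

**Lemma 3.2.** *Let $\chi_1,\ldots,\chi_n$ be independent, each equal to $1$ with probability $p$ and to $0$ otherwise. Let $W=\sum_j a_j(\chi_j-p)$, where the $a_j$ are real numbers with $|a_j|\leqslant a$, and let $s=\sqrt{E(W^2)}$. Then*

$$\Big|E|W|-\sqrt{2/\pi}\;s\Big|\leqslant\frac a2. \tag{3}$$

The weights $1/N$ and $-1/M$ in (1) sum to zero, so $d_i$ has the form of $W$ with $p=p_i$. We may take $a=\sigma^2$, and $s$ equals $s_i=\sigma\sqrt{p_i(1-p_i)}$. Put $S=\sum_i s_i$ and $\mu=E(D)$. The Cauchy inequality gives

$$\mu^2\leqslant E(D^2)=\sum_{i,k}E|d_id_k|\leqslant S^2\leqslant\sigma^2\sum_i p_i\sum_i(1-p_i)=(K-1)\sigma^2. \tag{4}$$

Summing (3) over the bins, we obtain

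$$\Big|\mu-\sqrt{2/\pi}\;S\Big|\leqslant\frac{K\sigma^2}{2}. \tag{5}$$

Multiply (5) by $\mu+\sqrt{2/\pi}\,S$, which by (4) is at most $2\sqrt K\sigma$. Since $K^{3/2}\sigma\leqslant1/3$ by hypothesis,

$$\Big|\mu^2-\frac2\pi S^2\Big|\leqslant K^{3/2}\sigma^3\leqslant\frac{\sigma^2}{3}. \tag{6}$$

Both $2/\pi$ and $1-2/\pi$ exceed $1/3$. Hence (4) and (6) give

$$\mu^2\leqslant\frac2\pi(K-1)\sigma^2+\frac{\sigma^2}3\leqslant\frac2\pi K\sigma^2,$$

$$\mathrm{Var}(D)\leqslant S^2-\mu^2\leqslant\Big(1-\frac2\pi\Big)(K-1)\sigma^2+\frac{\sigma^2}3\leqslant\Big(1-\frac2\pi\Big)K\sigma^2. \qquad\square$$

**Remark 3.1.** Inequality (5) holds for all $N$ and $M$. For equally likely bins, $S=\sigma\sqrt{K-1}$, so $E(D)/\sigma\to\sqrt{2(K-1)/\pi}$ as $N,M\to\infty$. Thus the constant $2/\pi$ in the bound on the mean cannot be replaced by a smaller constant independent of $K$.

**Remark 3.2.** The required sample size must depend on $K$. Take $N\geqslant6$, $M=10N$, and $K=2N$ equally likely bins. Let $q_i$ be the fraction of the $x_j$ that fall in $I_i$. Averaging over the $y_j$, and then using $E(q_i)=p_i$, we have

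$$E|d_i|\geqslant E|q_i-p_i|=2E\max(p_i-q_i,0)\geqslant2p_i(1-p_i)^N.$$

Since $(1-\frac1{2N})^N$ increases with $N$, it follows that $E(D)\geqslant2(11/12)^6>1.186$. The first bound in (2) equals $\sqrt{4.4/\pi}<1.184$, so it fails for arbitrarily large $N$ and $M$.

In practice the two sets of samples often have the same size. In that case the bound on the mean needs no condition. This supplement is independent of Theorem 3.1. Its proof combines the classical comparison of Bernoulli and Poisson variables with the Fourier formula for the absolute value [15], which Canonne and Sun [16] applied to differences of counts in two-sample testing.

**Theorem 3.3.** *Let the $K$ bins be fixed and let $M=N$. Then $E(D)\leqslant\sqrt{4K/(\pi N)}$ for every $N\geqslant1$ and every distribution.*

**Proof.** Fix $i$ and write $p=p_i$. A Poisson variable $\xi$ with mean $p$ is nonzero with probability $1-e^{-p}\leqslant p$. Enlarge the event $\{\xi\neq0\}$ to an event of probability $p$, with indicator $\chi$. Then $E(\xi\mid\chi)=\chi$. Taking $2N$ independent such pairs and applying Jensen's inequality, we get $E|Nd_i|\leqslant E|Z|$, where $Z$ is the difference of two independent Poisson variables with mean $Np$. Now $E\cos tZ=e^{-2Np(1-\cos t)}\geqslant e^{-Npt^2}$, so

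$$E|Z|=\frac2\pi\int_0^\infty\frac{1-E\cos tZ}{t^2}\,\mathrm dt\leqslant\frac2\pi\int_0^\infty\frac{1-e^{-Npt^2}}{t^2}\,\mathrm dt=\sqrt{\frac{4Np}{\pi}}. \tag{7}$$

Divide by $N$, sum over $i$, and use $\sum_i\sqrt{p_i}\leqslant\sqrt K$. $\square$

## 4. Numerical comparison

Table 2 of [3] reports observed mean self distances for the uniform distribution with $N=M=10{,}000$. Table 1 compares them with our formulas, evaluated at $p_i=1/K$. No new simulations were run. These sample sizes are below the threshold of Theorem 3.1, but (5) and Theorem 3.3 still apply, and the observations agree with both.

**Table 1.** Mean self distance for the uniform distribution, $N=M=10{,}000$

| $K$ | Observed in [3] | Interval from (5) | $\sqrt{4K/(\pi N)}$ |
|---|---|---|---|
| 10 | 0.0339 | $0.0339\pm0.001$ | 0.0357 |
| 20 | 0.0488 | $0.0492\pm0.002$ | 0.0505 |
| 40 | 0.0701 | $0.0705\pm0.004$ | 0.0714 |

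## 5. Conclusion and discussion

For fixed bins, both of the bounds of Cao and Petzold follow from the single estimate (6), which says that $(E(D))^2$ is close to the fraction $2/\pi$ of $S^2$. Since $E(D^2)\leqslant S^2$, about the fraction $1-2/\pi$ at most is left for the variance. The errors are absorbed by the difference between $K-1$ and $K$.

The threshold $18K^3$ was chosen to keep the arithmetic short, and we do not claim that it is optimal. We have not treated bins chosen from the data, the sharper variance estimate conjectured in [3], or the separate result in [3] on the Kolmogorov self distance.

## Appendix A. Proof of Lemma 3.2

We have $s^2=p(1-p)\sum_ja_j^2$, and we may assume that $s>0$. For $t\geqslant0$, let

$$f_t(x)=\operatorname{sgn}(x)\big(1-e^{-t|x|}\big).$$

Its derivative $f_t'(x)=te^{-t|x|}$ is Lipschitz in $x$ with constant $t^2$.

Fix $j$. The variable $V=W-a_j\chi_j$ is independent of $\chi_j$, so

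$$E\big[(\chi_j-p)f_t(W)\big]=p(1-p)\,E\big[f_t(V+a_j)-f_t(V)\big].$$

Since $W$ is either $V$ or $V+a_j$, Taylor's formula shows that $f_t(V+a_j)-f_t(V)$ is within $t^2a_j^2/2$ of $a_jf_t'(W)$. Multiplying by $a_j$ and summing over $j$, we obtain

$$\Big|E\big[Wf_t(W)-s^2f_t'(W)\big]\Big|\leqslant\frac a2\,s^2t^2. \tag{8}$$

On the other hand, direct differentiation gives

$$\big[Wf_t(W)-s^2f_t'(W)\big]\,e^{-s^2t^2/2}=|W|\,e^{-s^2t^2/2}+\frac{\mathrm d}{\mathrm dt}\,e^{-t|W|-s^2t^2/2}. \tag{9}$$

Take the expectation of (9), which is a finite sum, and integrate over $t\geqslant0$. The last term contributes $-1$. Both $e^{-s^2t^2/2}$ and $s^2t^2e^{-s^2t^2/2}$ have integral $J=\sqrt{\pi/2}/s$, so (8) yields

$$\big|J\,E|W|-1\big|\leqslant\frac a2\,J .$$

Dividing by $J$ gives (3). $\square$
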